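# On the Flatness Threshold of Circulant Binary Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Circulant binary embedding (CBE) encodes a unit vector by the signs of $k$ entries of a random convolution. Kim, Kim, and Choi (2018) state that it preserves the angles among $n$ points up to $\epsilon$ with the optimal $\mathcal O(\epsilon^{-2}\log n)$ bits, provided that the infinity norm $\rho$ of the data is small. We ask how small $\rho$ really has to be, and how many bits are needed when it is larger. For the code formed by the first $k$ bits, we determine the worst-case distortion up to absolute constants, jointly in $k$, $n$ and $\rho$. Write $L=\log n$. The optimal bit complexity holds up to $\rho\asymp 1/L$ when $\epsilon L$ is bounded, and up to $\rho\asymp\max\{L^{-3/2},\epsilon/L\}$ otherwise, and no further. At fixed distortion, a constant-factor change in $\rho$ raises the bit complexity from $\Theta(\log n)$ to $\Theta(\log^2 n)$. We also show that replacing the Rademacher diagonal by a Gaussian one adds exactly one term, $\rho\sqrt L$, to the distortion. The upper bounds hold in every dimension and for every set of rows. They rest on an inequality of Hanson–Wright type for sign disagreements of stationary Gaussian sequences.

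**Table 1:** Flatness conditions in analyses of CBE, up to constants. Here $L=\log n$, $d$ is the dimension, and $\theta$ is the smallest angle in the data.

| Analysis | Bits | Largest $\rho$ allowed |
|---|---|---|
| (Yu et al. 2015) | $\epsilon^{-2}L^2$ | $\theta^2\epsilon^2/L^3$ |
| (Oymak 2016), Gaussian diagonal, random rows | $\epsilon^{-3}L$ | $\min\{\epsilon^4/L,\ \epsilon^2/(L\log d)\}$, also for normalized differences |
| (Kim, Kim, and Choi 2018) | $\epsilon^{-2}L$ | $\min\{\epsilon^3/L,\ \epsilon^2/L^{3/2},\ \epsilon/(L\log d)\}$ |
| This paper, $L\lesssim\epsilon^{-1}$ | $\epsilon^{-2}L$ | $1/L$ (sharp) |
| This paper, $\epsilon^{-1}\ll L\le\epsilon^{-2}$ | $\epsilon^{-2}L$ | $L^{-3/2}$ (sharp) |
| This paper, $L\ge\epsilon^{-2}$ | $\epsilon^{-2}L$ | $\epsilon/L$ (sharp) |

## Introduction

A binary embedding replaces unit vectors in $\mathbb R^d$ by bit strings whose Hamming distances approximate angles. The signs of independent Gaussian projections (Charikar 2002) do this for $n$ points with $\mathcal O(\epsilon^{-2}\log n)$ bits, and no data-oblivious method does better (Yi, Caramanis, and Price 2015). Circulant binary embedding (Yu et al. 2014) uses the shifts of a single Gaussian vector instead, so a code can be computed in time $\mathcal O(d\log d)$.

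The bits of CBE are dependent. The tail bounds of (Yu et al. 2015; Oymak 2016; Kim, Kim, and Choi 2018) control the dependence by assuming that the data are *flat*, that is, have small infinity norm. The last of these papers reaches the optimal number of bits. It also observes experimentally that a Rademacher diagonal works better than a Gaussian one, as Oymak had suspected. Other work obtains guarantees by changing the map, for instance with additional layers or with dithering (Dirksen and Stollenwerk 2016; Dirksen, Mendelson, and Stollenwerk 2022; Korakitis and Nakos 2026).

We keep the map unchanged and study the trade-off between flatness and bits. Oymak (2016) asked whether flatness can be dropped, but we know of no study of the trade-off itself. Our contributions are as follows.

- We find the worst-case distortion of the first $k$ bits, with matching upper and lower bounds for every $\rho$. This gives the sharp form of the flatness condition (Table 1). It allows $\rho$ to be larger than in (Kim, Kim, and Choi 2018) by a factor of order at least $\max\{\epsilon^{-2},\epsilon^{-1}\sqrt{\log n}\}$.
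- We do the same for the Gaussian diagonal. Its threshold is of smaller order than the Rademacher threshold exactly in the high-precision regime $\log n\lesssim1/\epsilon$.

## Background

This section fixes the model and lists the results that we use without proof. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^t}=(\mathbb E|X|^t)^{1/t}$.

### Circulant Binary Embedding

Index coordinates by $\mathbb Z_d$ and put $(S^lz)_j=z_{j+l}$. Fix a set of rows $I\subseteq\mathbb Z_d$ with $|I|=k\ge2$. The *first $k$ bits* correspond to $I=\{0,\dots,k-1\}$. Let $A_z$ be the $k\times d$ matrix with rows $S^lz$, $l\in I$. The code of $x$ is
$$h(x)=\operatorname{sgn}(A_{Dx}\,g),\qquad g\sim\mathcal N(0,\mathrm{Id}),\quad D=\operatorname{diag}(\xi).$$
These are the entries of $\operatorname{sgn}(\operatorname{circ}(g)^\top Dx)$ indexed by $I$. The $\xi_j$ are independent of each other and of $g$. They are Rademacher variables for **CBE** and standard Gaussians for **CBEg**.

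Let $d_H$ be the normalized Hamming distance. For unit vectors $x,y$ at angle $\theta$, the error is
$$\Delta(x,y)=d_H(h(x),h(y))-\theta/\pi .$$
The *distortion* on a dataset is the largest $|\Delta|$ over its pairs. For $0<\rho\le1$, a unit vector $x$ is *$\rho$-flat* if $\|x\|_\infty\le\rho$.

### Probabilistic Tools

A Gaussian hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$. We also use the following three facts.

**Fact 1** (Chen, Dafnis, and Paouris 2015, Theorem 1). *Let $Z_1,\dots,Z_k$ be centered, jointly Gaussian vectors whose joint covariance is at most $\tau\operatorname{diag}(\operatorname{Cov}Z_1,\dots,\operatorname{Cov}Z_k)$. Then, for measurable $f_l\ge0$,*
$$\mathbb E\prod_l f_l(Z_l)\le\prod_l\big(\mathbb Ef_l(Z_l)^\tau\big)^{1/\tau}.$$

**Fact 2** (Pisier 1986). *For locally Lipschitz $G$ and $t\ge2$, we have $\|G(g)-\mathbb EG(g)\|_{L^t}\lesssim\sqrt t\,\big\|\|\nabla G(g)\|\big\|_{L^t}$.*

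**Fact 3** (see Ledoux 2001). *Let $N$ be a seminorm with $N(a)\le\lambda\|a\|$ for all $a$. For Rademacher or Gaussian $\xi$ and $t\ge1$, we have $N(\xi)\le\mathbb EN(\xi)+C\lambda\sqrt t$ with probability at least $1-e^{-t}$.*

## Motivation

The analyses in Table 1 orthogonalize the shifts of $Dx$ and $Dy$ and require every correction to be small. This approach has two limitations.

- **It asks for too much.** It makes all $k$ bits nearly independent, and the resulting conditions require $\rho\lesssim1/k$. The Hamming distance is an average and tolerates much more dependence.
- **It gives no lower bound.** For the *linear* circulant map on arbitrary vectors, $\epsilon^{-2}\log^2n$ rows suffice (Vybíral 2011) and are necessary (Freksen and Larsen 2017). Those results involve neither signs nor flatness. A sharp trade-off with the infinity norm is known for feature hashing (Freksen, Kamma, and Larsen 2018), and that result is the model for our question.

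Signs bring an additional difficulty. If two flat vectors are close, their normalized difference need not be flat. We will see that such near-duplicates determine the threshold when $\log n\gg1/\epsilon\gg1$.

## Main Results for the Flatness Threshold

We first define the function that describes the error.

**Definition 1.** *For $t\ge2$, let*
$$\Phi_1=\min\Big\{\rho t,\ \frac{\rho t^2}{\sqrt k},\ \frac{t^2}{k}\Big\},\qquad \Phi_2=\frac{\min\{\rho t^{3/2},\,t\}}{\sqrt k},$$
$$\Psi(t)=\Psi(k,t,\rho)=\begin{cases}\min\{1,\ \sqrt{t/k}+\Phi_1+\Phi_2\}&\text{for CBE},\\ \min\{1,\ \sqrt{t/k}+\Phi_1+\Phi_2+\rho\sqrt t\}&\text{for CBEg}.\end{cases}$$

Directly from the definition,
$$\Psi(t)\le\Psi(\lambda t)\le\lambda^2\Psi(t)\qquad(\lambda\ge1).\tag{1}$$

**Theorem 1.** *The following hold for both CBE and CBEg, for all $k\ge2$, $t\ge2$ and $0<\rho\le1$.*

*(a) For every $d$, every row set $I$ and all $\rho$-flat $x,y$,*
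$$\mathbb P\big[|\Delta(x,y)|>C\Psi(t)\big]\le e^{-t}\qquad\text{and}\qquad\|\Delta(x,y)\|_{L^t}\le C\Psi(t).$$

*(b) For the first $k$ bits and $d\ge4(k+\rho^{-2})$, some $\rho$-flat pair has $\|\Delta\|_{L^t}\ge c\Psi(t)$. If $t\ge C$, some $\rho$-flat pair has $\mathbb P[|\Delta|>c\Psi(t)]\ge e^{-t}$.*

From now on, $n$ exceeds a suitable absolute constant and $L=\log n$.

**Theorem 2.** *For every $d$, every $I$ and every set of at most $n$ $\rho$-flat vectors, the distortion is at most $C\Psi(L)$ with probability at least $1-1/n$.*

*For the first $k$ bits and $d\ge8\sqrt n\,(k+\rho^{-2})$, there is such a set on which the distortion exceeds $c\Psi(L)$ with probability at least $1-\exp(-n^{1/4})$.*

Let $k^*$ be the least $k$ such that the first $k$ bits have distortion at most $\epsilon$ with probability at least $1/2$, for every $d\ge k$ and every set of at most $n$ $\rho$-flat vectors.

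**Corollary 1.** *Let $0<\epsilon<c$ and*
$$K(\epsilon)=\frac{L}{\epsilon^2}\Big(1+\min\{\rho^2L^2,L\}+\mathbf 1[\rho L>\epsilon]\,\min\{\rho^2L^3,\epsilon L\}\Big).$$
*For CBE, $K(C\epsilon)\lesssim k^*\lesssim K(\epsilon/C)$. For CBEg, the lower bound always holds, the upper bound holds if $\rho\sqrt L\le c\epsilon$, and $k^*=\infty$ if $\rho\sqrt L\ge C\epsilon$.*

### Discussion of the Threshold

Define $\rho^*$ by the following table.

| | $\epsilon L=\mathcal O(1)$ | $\epsilon L\to\infty$ |
|---|---|---|
| CBE | $1/L$ | $\max\{L^{-3/2},\epsilon/L\}$ |
| CBEg | $\epsilon/\sqrt L$ | $\max\{L^{-3/2},\epsilon/L\}$ |

Let $n\to\infty$. Corollary 1 gives $k^*=\mathcal O(\epsilon^{-2}L)$ if $\rho\le c\rho^*$, and $k^*/(\epsilon^{-2}L)\to\infty$ if $\rho/\rho^*\to\infty$. For CBE with fixed $\epsilon$, it gives $k^*=\Theta(L)$ when $\rho\le c\epsilon/L$ and $k^*=\Theta(L^2)$ when $\rho\ge C\epsilon/L$.

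Flattening the data does not always help. For $k\ge t^2$, the terms added to the unstructured error $\sqrt{t/k}$ satisfy
$$\Phi_1+\Phi_2\asymp\begin{cases}\rho t^2/\sqrt k,&\rho\le k^{-1/2},\\ t^2/k,&k^{-1/2}\le\rho\le\sqrt{t/k},\\ \rho t^{3/2}/\sqrt k,&\sqrt{t/k}\le\rho\le t^{-1/2},\\ t/\sqrt k,&\rho\ge t^{-1/2}.\end{cases}$$
In two of these four ranges, the order does not depend on $\rho$.

The lower bounds have a definite scope. They concern the first $k$ bits, which is the code defined in (Yu et al. 2015) and the one for which the proof in (Kim, Kim, and Choi 2018) is written. They do not extend to random rows. There, Hoeffding's inequality and Theorem 1(a) with $I=\mathbb Z_d$ bound the error by a constant times $\sqrt{t/k}+\Psi(d,t,\rho)$. The exception is the term $\rho\sqrt t$ for CBEg, which we prove necessary for every row set. The dimension requirement in Theorem 2 is compatible with the usual assumption $n>d$.

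## Proof of Main Theorems

We first prove a concentration inequality for a fixed diagonal. We then estimate its parameters for a random diagonal, and finally construct the extremal pairs.

Let $\hat z(\omega)=\sum_jz_je^{-2\pi ij\omega/d}$, and let $\mu$ be the uniform probability measure on $\mathbb Z_d$. Thus $\int|\hat z|^2d\mu=\|z\|^2$.

**Definition 2.** *For $z\in\mathbb R^d$, put*
$$W(z)=\int|\hat z|^4d\mu=\sum_{j\in\mathbb Z_d}\langle z,S^jz\rangle^2,\qquad\Lambda(z)=\|A_z\|^2.$$

Both $W^{1/4}$ and $\Lambda^{1/2}$ are norms. The second formula for $W$ gives
$$\|A_z^\top A_z\|_F^2=\|A_zA_z^\top\|_F^2\le kW(z).\tag{2}$$

### An Inequality for Sign Disagreements

**Proposition 1.** *Let $u,v$ be orthonormal, let $0<\alpha\le1$, and put $x_\pm=\cos\alpha\,u\pm\sin\alpha\,v$. Let $F$ be the normalized Hamming distance between $\operatorname{sgn}(A_{x_+}g)$ and $\operatorname{sgn}(A_{x_-}g)$. Set*
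$$M_1=\sqrt{W(u)}+\alpha\sqrt{W(v)},\qquad M_2=\Lambda(u)+\alpha\Lambda(v),\qquad M_3=\Lambda(u)+\Lambda(v).$$
*Then, for $t\ge2$,*
$$\Big\|F-\frac{2\alpha}\pi\Big\|_{L^t}\lesssim M_1\sqrt{\frac tk}\Big(1+\sqrt{\frac{tM_3}k}\Big)+\frac{tM_2}k .$$

The factors $\alpha$ in $M_1$ and $M_2$ will compensate for the lack of flatness of $v$. To prove the proposition, we split $g$ into three independent parts by frequency. Averaging over the first part makes the Hamming distance Lipschitz, and averaging over the second makes it smooth. This resembles the use of dithering in (Korakitis and Nakos 2026), except that the noise is taken from $g$ itself.

Let $q(\omega)=(\hat u(\omega),\hat v(\omega))^\top\in\mathbb C^2$. A *weight* is a function $w:\mathbb Z_d\to[0,1]$ with $w(-\omega)=w(\omega)$. Put $\Gamma(w)=\int w\operatorname{Re}(qq^*)\,d\mu$, so that $\Gamma(1)=\mathrm{Id}$. The next lemma is a version of the leverage-score reweighting of (Cohen et al. 2015).

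**Lemma 1.** *For every $\tau>0$ there is a weight $w$ such that $\mu\{w<1\}\le2/\tau$ and*
$$w(\omega)\,|a^\top q(\omega)|^2\le\tau\,a^*\Gamma(w)a\qquad(a\in\mathbb C^2,\ \omega\in\mathbb Z_d).$$

*Proof.* For a real positive definite matrix $P$, let $\ell_P=q^*P^{-1}q$ and $w_P=\min\{1,\tau/\ell_P\}$. Fix $\delta>0$. The map $P\mapsto\delta\,\mathrm{Id}+\Gamma(w_P)$ is continuous and monotone in the positive semidefinite order. Its iterates starting from $(1+\delta)\mathrm{Id}$ decrease to a fixed point $P\succeq\delta\,\mathrm{Id}$. For this $P$,
$$\tau\,\mu\{w_P<1\}\le\int w_P\ell_P\,d\mu=\operatorname{tr}\big(P^{-1}\Gamma(w_P)\big)\le2 .$$
Cauchy–Schwarz gives
$$w_P|a^\top q|^2\le w_P\ell_P\,a^*Pa\le\tau\,a^*\big(\delta\,\mathrm{Id}+\Gamma(w_P)\big)a.$$
Let $\delta\to0$ along a sequence on which $w_P$ converges. Both properties pass to the limit, since $\mathbb Z_d$ is finite. □

*Proof of Proposition 1.* Put $\tau_0=32M_1^2$ and $\tau_1=8M_1^2/\alpha^2$. Let $w_0$ be the weight given by Lemma 1 for $\tau_0$, and set
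$$w_1=(1-w_0)\,\mathbf 1[\|q\|^2\le\tau_1],\qquad w_2=(1-w_0)\,\mathbf 1[\|q\|^2>\tau_1].$$
Let $T_j$ be the real symmetric circulant matrix with Fourier multiplier $\sqrt{w_j}$. We may write $g=T_0g_0+T_1g_1+T_2g_2$ with independent standard Gaussian vectors $g_j$. The vector
$$Z^j_l=\big((A_uT_jg_j)_l,\ (A_vT_jg_j)_l\big)\in\mathbb R^2$$
has covariance $\Gamma(w_j)$ for every $l$. With $\kappa=\tan\alpha\asymp\alpha$ and $f(b)=\mathbf 1[|b_1|<\kappa|b_2|]$, we have almost surely
$$F=\frac1k\sum_{l\in I}f(Z^0_l+Z^1_l+Z^2_l).$$

Consider $z=\cos\phi\,u+\sin\phi\,v$. Since $W^{1/4}$ is a norm, $\sqrt{W(z)}\le2M_1$ for $|\phi|\le\alpha$, and $\sqrt{W(z)}\le M_1/\alpha$ for all $\phi$. For any set $E$ of frequencies, $\int_E|\hat z|^2d\mu\le\sqrt{W(z)\mu(E)}$. Apply this to $\{w_0<1\}$ and to $\{\|q\|^2>\tau_1\}$, whose measures are at most $2/\tau_0$ and $2/\tau_1$. We obtain
$$\operatorname{Var}\langle(\cos\phi,\sin\phi),Z^0_l\rangle\ge\tfrac12\quad(|\phi|\le\alpha),\qquad\operatorname{Cov}(Z^0_l+Z^1_l)\succeq\tfrac12\mathrm{Id}.\tag{3}$$

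Let $F_1=\mathbb E[F\mid g_1,g_2]$ and $F_2=\mathbb E[F\mid g_2]$. We bound $F-F_1$, $F_1-F_2$ and $F_2-\mathbb EF$ in turn.

*Step 1.* Given $a_l\in\mathbb R^2$ for $l\in I$, put $\tilde a(\omega)=\sum_le^{2\pi il\omega/d}a_l$. Lemma 1 and Parseval's identity give
$$\operatorname{Var}\sum_l\langle a_l,Z^0_l\rangle=\int w_0|\tilde a^\top q|^2d\mu\le\tau_0\sum_la_l^\top\Gamma(w_0)a_l .$$
So Fact 1 applies to the $Z^0_l$, viewed as vectors in the range of $\Gamma(w_0)$. Together with Hoeffding's lemma, it gives
$$\mathbb E\big[e^{\lambda(F-F_1)}\mid g_1,g_2\big]\le e^{\tau_0\lambda^2/(8k)}\qquad(\lambda\in\mathbb R).$$
Hence $\|F-F_1\|_{L^t}\lesssim M_1\sqrt{t/k}$.

*Step 2.* Let $\varphi(b)=\mathbb Ef(Z^0_l+b)$. We claim that
$$|\varphi(b)-\varphi(b')|\lesssim\alpha\,(1+\|b\|+\|b'\|)\,\|b-b'\|.\tag{4}$$
The value of $f(b)$ depends only on the signs of the two forms $\cos\alpha\,b_1\pm\sin\alpha\,b_2$. By (3), each form evaluated at $Z^0_l$ has density at most $1$. Therefore
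$$|\varphi(b)-\varphi(b')|\le2|b_1-b_1'|+2\alpha|b_2-b_2'|.\tag{5}$$
This proves (4) when $\alpha>1/4$.

For $\alpha\le1/4$, write $Z^0_l=(U,\beta U+V)$ with $V$ independent of $U$. Then $\frac12\le\operatorname{Var}U\le1$, $|\beta|\le\sqrt2$ and $\operatorname{Var}V\le1$. Differentiating the density of $U$ shows that the derivative of $\varphi$ along $(1,\beta)$ is $\mathbb E[Uf(Z^0_l+b)]/\operatorname{Var}U$. Since $\kappa|\beta|\le1/2$, the event $f(Z^0_l+b)=1$ implies
$$|U+b_1|\le2\kappa\,|V+b_2-\beta b_1| .$$
The density $p$ of $U$ satisfies $|r|p(r)\le1$. Conditioning on $V$ therefore bounds this derivative by $C\alpha(1+\|b\|)$ in absolute value. To get (4), move from $b$ to $b'$ first along $(1,\beta)$ and then along $(0,1)$, using (5) for the second move.

Now $F_1=k^{-1}\sum_l\varphi(Y_l)$, where $Y_l=Z^1_l+Z^2_l$. The linear map $g_1\mapsto(Z^1_l)_l$ has norm at most $\sqrt{\tau_1}$, because $w_1\|q\|^2\le\tau_1$. By (4),
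$$\|\nabla_{g_1}F_1\|\lesssim\frac{\alpha\sqrt{\tau_1}}k\big(\sqrt k+\|Y\|\big)\qquad\text{almost everywhere}.$$
The covariance of $Y=(Y_l)_l$ has trace at most $2k$ and norm at most $M_3$. Hence $\big\|\|Y\|\big\|_{L^t}\lesssim\sqrt k+\sqrt{tM_3}$. Fact 2, applied conditionally on $g_2$, gives
$$\|F_1-F_2\|_{L^t}\lesssim M_1\sqrt{t/k}\,\big(1+\sqrt{tM_3/k}\big).$$

*Step 3.* We have $F_2=k^{-1}\sum_l\chi(Z^2_l)$, where $\chi(b)=\mathbb Ef(Z^0_l+Z^1_l+b)$ is an even function. Let $\gamma$ be the density of $\mathcal N(0,1/2)$. By (3), $\chi$ is an average of translates of
$$\chi_0(b)=\int\gamma(z-b_2)H(z,b_1)\,dz,\qquad H(z,b_1)=\int_{-\kappa|z|}^{\kappa|z|}\gamma(r-b_1)\,dr .$$
The function $\partial_{b_1}^2H$ is bounded by an absolute constant. Both $H$ and $\partial_{b_1}H$ are $C\kappa$-Lipschitz in $z$. Thus $|\partial_{11}\chi|\lesssim1$ and $|\partial_{12}\chi|+|\partial_{22}\chi|\lesssim\alpha$, so $\pm\nabla^2\chi\preceq C\operatorname{diag}(1,\alpha)$.

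It follows that $F_2$ is an even function of $g_2$ with
$$\pm\nabla^2F_2\preceq B:=\frac Ck\,T_2\big(A_u^\top A_u+\alpha A_v^\top A_v\big)T_2 .$$
Here $\|B\|\lesssim M_2/k$, and (2) gives $\|B\|_F\lesssim M_1/\sqrt k$. Lemma 3 in the Appendix yields
$$\|F_2-\mathbb EF\|_{L^t}\lesssim M_1\sqrt{t/k}+tM_2/k.$$
Since $\mathbb EF=2\alpha/\pi$, adding the three bounds completes the proof. □

### The Effect of the Random Diagonal

**Lemma 2.** *Let $\|z\|\le1$, $\|z\|_\infty\le r$, $2\le t\le k$ and $\sigma^2=\min\{1,kr^2\}$. With probability at least $1-3e^{-t}$,*
$$\sqrt{W(Dz)}\lesssim1+rt,\qquad\Lambda(Dz)\lesssim\sqrt{k/t}+\sigma^2t,$$
*and, in the Rademacher case, also $\sqrt{W(Dz)}\lesssim\sqrt t$.*

*Proof.* Write $a\circ z$ for the entrywise product. Then
$$W(a\circ z)\le\|a\circ z\|_1^2\,\|a\circ z\|^2\le r^2\|a\|^4 .$$
Also $\mathbb EW(Dz)\le3$, by the fourth-moment bound at each frequency. Fact 3 applied to $W^{1/4}$ gives the first estimate.

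For signs, split $z=z'+z''$, where $z'$ keeps the $\lceil t\rceil$ largest coordinates, as in (Montgomery-Smith 1990). Then $W(Dz')\le\|z'\|_1^2\le2t$. The first estimate applies to $z''$ with $r=t^{-1/2}$. This proves the last estimate.

For $\Lambda$, note that
$$\|A_{a\circ z}\|\le\min\{\|a\circ z\|_1,\ \sqrt k\,\|a\circ z\|\}\le\sigma\|a\|.$$
By Fact 3, it remains to bound $\mathbb E\Lambda(Dz)$. Write $A_{Dz}A_{Dz}^\top=\|Dz\|^2\mathrm{Id}+R$. The matrix $R$ has zero diagonal, and
$$R_{ll'}=\sum_j\xi_j\xi_{j+l'-l}\,z_jz_{j+l'-l}\qquad(l\ne l').$$
Its largest eigenvalue $\lambda$ is nonnegative. Since $R+\|Dz\|^2\mathrm{Id}\succeq0$,
$$\lambda^3\le\operatorname{tr}\big(R^2(R+\|Dz\|^2\mathrm{Id})\big)=\operatorname{tr}R^3+\|Dz\|^2\operatorname{tr}R^2 .$$

Regard a term of $R_{ll'}$ as an edge $\{j,j+l'-l\}$. A product of terms has nonzero expectation only if every vertex has even degree. We also use that any $k$ distinct coordinates of $z$ have squared mass at most $\sigma^2$.

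In $\operatorname{tr}R^2$ the two edges must coincide, which leaves at most two choices for the second term. Since $\mathbb E\xi_j^4\le3$,
$$\mathbb E\,\|Dz\|^2\operatorname{tr}R^2\le6\sum_l\sum_jz_j^2\sum_{l'}z_{j+l'-l}^2\le6k\sigma^2 .$$

In $R_{ll'}R_{l'l''}R_{l''l}$ the three edges must form a triangle. Given the first edge, there are at most four choices for the second. Its new vertex $j'$ is $j\pm(l''-l')$ or $j+l'-l\pm(l''-l')$. There are then at most two choices for the third term, and the product has expectation $z_j^2z_{j+l'-l}^2z_{j'}^2$. Summing over $l''$, $l'$, $j$ and $l$, in that order, gives $\mathbb E\operatorname{tr}R^3\le8k\sigma^4$.

Consequently $\mathbb E\Lambda(Dz)\lesssim1+(k\sigma^2)^{1/3}$. The AM–GM inequality for the numbers $\sqrt{k/t}$, $\sqrt{k/t}$ and $\sigma^2t$ bounds this by $C(\sqrt{k/t}+\sigma^2t)$. □

### The Upper Bound

*Proof of Theorem 1(a).* Let $\theta_0=C_0\Psi(t)$, where $C_0\ge2$ is a large absolute constant. If $\theta_0>1/2$, the tail bound is trivial. So assume $\theta_0\le1/2$. Then $t\le k$, and $\Psi(t)$ equals the sum in Definition 1. Replacing $y$ by $-y$ only changes the sign of $\Delta$, so we may also assume $\theta\le\pi/2$.

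*Angles $\theta\ge\theta_0$.* In this case we use only that $\|x\|_\infty,\|y\|_\infty\le4\rho$. Let $\alpha=\theta/2$, and let $u,v$ be the normalizations of $x+y$ and $x-y$. Then $\|u\|_\infty\le8\rho$ and $\|v\|_\infty\le8\rho/\alpha$. Define $M_1,M_2,M_3$ by the formulas of Proposition 1, with $Du,Dv$ in place of $u,v$. By Lemma 2, with probability at least $1-6e^{-t}$,
$$\begin{aligned}M_1&\lesssim1+\min\{\rho t,\sqrt t\},\\ tM_2/k&\lesssim\sqrt{t/k}+(t^2/k)\min\{1,\ \rho\sqrt k,\ k\rho^2/\alpha\},\\ tM_3/k&\lesssim1+\min\{t^2/k,\ \rho^2t^2/\alpha^2\}.\end{aligned}\tag{6}$$
For CBEg, the first line uses $\rho\sqrt t\le\Psi(t)<1$. The second line uses $\min\{\alpha,k\rho^2/\alpha\}\le\rho\sqrt k$.

If $k\ge t^2$, then $\Phi_1=(t^2/k)\min\{1,\rho\sqrt k\}$. If $k<t^2$, then $\Phi_1<1$ forces $\Phi_1=\rho t$, and so $\alpha\ge\rho t$. In both cases (6) gives
$$M_1\sqrt{t/k}+tM_2/k\lesssim\Psi(t),\qquad tM_3/k\lesssim1.\tag{7}$$

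For CBE, the vectors $Du,Dv$ are orthonormal. Conditionally on $D$, Proposition 1 and Markov's inequality give $|\Delta|\lesssim\Psi(t)$ with probability at least $1-e^{-t}$.

For CBEg, we must account for the change of angle. Put $r=8\rho/\alpha$, so that $r\sqrt t\le16/C_0$. Each entry of the Gram matrix of $Du,Dv$ differs from that of the identity by a sum $\sum_ja_j(\xi_j^2-1)$ with $\|a\|\le r$ and $\|a\|_\infty\le r^2$. By Bernstein's inequality, with probability at least $1-6e^{-t}$, the Gram matrix is within $\delta=Cr\sqrt t$ of the identity in operator norm. Choose $C_0$ so that $\delta\le1/10$.

On the unit circle of $\operatorname{span}(u,v)$, the map $z\mapsto Dz/\|Dz\|$ then has speed between $\frac{1-\delta}{1+\delta}$ and $\frac{1+\delta}{1-\delta}$. So the angle $2\alpha'$ between $Dx$ and $Dy$ satisfies
$$|\alpha'-\alpha|\le3\delta\alpha\lesssim\rho\sqrt t,\qquad\alpha'\le\tfrac{11}9\alpha<1 .$$
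Write the normalizations of $Dx,Dy$ as $\cos\alpha'\,u'\pm\sin\alpha'\,v'$ with $u',v'$ orthonormal. Each of $u',v'$ is the image under this map of a vector $\cos\phi\,u+\sin\phi\,v$. For $u'$ we have $|\phi|\le\alpha$. Since $W^{1/4}$ and $\Lambda^{1/2}$ are norms, the parameters of $(u',v',\alpha')$ are at most $CM_1$, $CM_2$ and $CM_3$. Proposition 1 and (7) now show that the Hamming distance is within $C\Psi(t)$ of $2\alpha'/\pi$, except with probability $e^{-t}$. Hence $|\Delta|\lesssim\Psi(t)$ again.

*Angles $\theta<\theta_0$.* Choosing signs greedily gives $x'\in\{\pm d^{-1/2}\}^d$ with $|\langle x',x\rangle|\le d^{-1/2}\le2^{-1/2}$. Let $x^\perp$ be the normalization of $x'-\langle x',x\rangle x$. As $d^{-1/2}\le\rho$, we have $\|x^\perp\|_\infty\le3\rho$.

The unit vector $z=\cos(2\theta_0)x+\sin(2\theta_0)x^\perp$ has $\|z\|_\infty\le4\rho$. Its angles to $x$ and $y$ lie in $[\theta_0,3\theta_0]$, so the previous case applies to both pairs. The triangle inequality for $d_H$ gives
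$$|\Delta(x,y)|\le|\Delta(x,z)|+|\Delta(y,z)|+2\theta_0 .$$

We have shown that $\mathbb P[|\Delta|>C\Psi(t)]\le Ce^{-t}$ for all $t\ge2$. Enlarging $t$ by a constant factor and using (1) removes the prefactor. By (1) again, $|\Delta|$ is then stochastically dominated by $C\Psi(t)(1+X/t)^2$, where $X$ is a standard exponential variable. Since $\|X\|_{L^{2t}}\le2t$, the moment bound follows. □

**Remark.** For CBE and angles bounded away from $0$ and $\pi$, (6) lets us replace $\Phi_1$ by $\min\{t^2/k,\rho^2t^2\}$. For such data, $\rho\lesssim\sqrt\epsilon/L$ already gives the optimal number of bits. This is much larger than $\rho^*$ when $L\gg1/\epsilon\gg1$. In that regime, the threshold is therefore set by nearly parallel or nearly antipodal pairs.

### The Lower Bound

The idea is to combine two rare events. The diagonal makes a block of coordinates resonate at low frequencies, and $g$ carries extra energy at those frequencies. A block of about $t$ equal entries, and its translates, is the hard instance of (Freksen and Larsen 2017) for the linear map. Here we vary both the length of the block and the angle of the pair.

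*Proof of Theorem 1(b).* For the moment bound we may assume $t\le k$, because $\Psi(k)=1$ and moments increase with $t$. It suffices to attain each summand in Definition 1, truncated at $1$, by some pair.

Let $m=\lceil\rho^{-2}\rceil$. Choose a positive integer $s\le\max\{k,m\}$ and an angle $0<\theta\le\pi/4$ with $\sin\theta\le\rho\sqrt s$. Put
$$v=s^{-1/2}\mathbf 1_{[0,s)},\qquad u=m^{-1/2}\mathbf 1_{[s+k,\,s+k+m)},\qquad x=u,\qquad y=\cos\theta\,u+\sin\theta\,v .$$
Both $x$ and $y$ are $\rho$-flat. Their codes involve only the coordinates of $g$ and $\xi$ in a cyclic interval of length $s+2k+m\le4(k+\rho^{-2})$. For $0\le l<k$, the vector $S^lDv$ is supported in $J=\{1-k,\dots,s-1\}$, while $S^lDu$ vanishes on $J$.

Let $\Omega_0$ be the event that $\|Du\|,\|Dv\|\in[c,1/c]$. For small $c$, it has probability at least $1/2$ in both models. Put $T=\tan\theta\,\|Dv\|/\|Du\|$. The angle between $Dx$ and $Dy$ is $\arctan T$. On $\Omega_0$ we have $T\asymp\theta$, and hence
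$$\arctan\big(T\sqrt{1+\nu}\big)-\arctan T\gtrsim\min\{1,\ \theta\nu,\ \theta\sqrt\nu\}\qquad(\nu\ge0).\tag{8}$$

Let $\Pi$ be an orthogonal projection, possibly depending on $\xi$, onto a space of vectors supported in $J$. Suppose its rank is at most $N$. Suppose also that $\|\Pi S^lDv\|^2\ge a$ for all $l\in I$, on an event $\Omega\subseteq\Omega_0$ of probability at least $e^{-Ct}$.

Fix $\xi\in\Omega$ and change the covariance of $g$ to $\mathrm{Id}+\eta\Pi$, where
$$\eta=\tfrac14\max\{t/N,\sqrt{t/N}\}.$$
The variables $\langle g,S^lDu\rangle$ and $\langle g,S^lDv\rangle$ remain independent. The variance of the first is unchanged, and that of the second increases by at least $\eta a$. The probability that bit $l$ differs therefore rises from $\pi^{-1}\arctan T$ to at least $\pi^{-1}\arctan\big(T\sqrt{1+\eta a/\|Dv\|^2}\big)$. Apply Lemma 4 in the Appendix conditionally on $\xi$. Using (8) and $\mathbb P(\Omega)^{1/t}\gtrsim1$, we get
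$$\|\Delta\|_{L^t}\gtrsim\min\{1,\ \theta\eta a,\ \theta\sqrt{\eta a}\}.\tag{9}$$

*The term $\sqrt{t/k}$.* Take $s=m$, $\theta=\pi/4$ and $\Omega=\Omega_0$. Let $\Pi$ project onto the span of the $S^lDv$. Then $N=k$ and $a\asymp1$, so (9) gives $\|\Delta\|_{L^t}\gtrsim\sqrt{t/k}$.

*The terms $\Phi_1$ and $\Phi_2$.* Let $t\le s\le k$. Cut $J$ into consecutive blocks of length $s$, the last possibly shorter. Let $\Pi$ project onto the vectors supported in $J$ that are constant on each block. We can take $N=3k/s$. Set
$$\zeta=s^{-1/2}\sum_{0\le j<s}\xi_j,\qquad\Omega=\Omega_0\cap\{\zeta\ge c\sqrt t\}.$$

We have $\mathbb P(\Omega)\ge e^{-Ct}$. For signs, this is the standard lower bound on binomial tails, valid because $t\le s$. For Gaussians, $\mathbb P[\sqrt t\le\zeta\le2\sqrt t]\ge e^{-Ct}$, and $s\|Dv\|^2-\zeta^2$ is a $\chi^2_{s-1}$ variable independent of $\zeta$ and $Du$. So $\Omega_0$ has conditional probability at least $c$ for these values of $\zeta$.

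The support of $S^lDv$ meets at most two blocks, and its entries sum to $\zeta$. On $\Omega$ this gives $\|\Pi S^lDv\|^2\ge\zeta^2/(2s)\gtrsim t/s$. Thus (9) holds with
$$\eta a\gtrsim\max\{t^2/k,\ t^{3/2}/\sqrt{sk}\}.$$

For $\Phi_1$, take $s=k$ and $\theta=\frac12\min\{1,\rho\sqrt k\}$. Then
$$\|\Delta\|_{L^t}\gtrsim\min\Big\{1,\ \frac{t^2}k,\ \frac{\rho t^2}{\sqrt k},\ \frac t{\sqrt k},\ \rho t\Big\}=\min\{1,\Phi_1\}.$$

For $\Phi_2$, suppose first that $m\le k$. Taking $s=\max\{m,\lceil t\rceil\}$ and $\theta=\pi/4$ gives $\|\Delta\|_{L^t}\gtrsim\min\{1,\Phi_2\}$. If $m>k$, then $\rho<k^{-1/2}$. Together with $t\le k$, this gives $\Phi_2\le\Phi_1$, and nothing more is needed.

*The term $\rho\sqrt t$ for CBEg.* Take $s=m$ and $\theta=\pi/4$. For every row set, $\mathbb E[\Delta\mid\xi]=(\arctan T-\theta)/\pi$. Apply Lemma 4 to this function of $\xi$, with the projection onto the first $m$ coordinates. The change of measure multiplies $T$ by $\sqrt{1+\eta}$, where $\eta\gtrsim\rho\sqrt t$. This never decreases $\arctan T$, and (8) applies on $\Omega_0$. By Jensen's inequality, $\|\Delta\|_{L^t}\gtrsim\min\{1,\rho\sqrt t\}$.

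*The tail bound.* Take a pair with $\|\Delta\|_{L^p}\gtrsim\Psi(p)$, where $p\ge2$. By part (a) and (1), $\|\Delta\|_{L^{2p}}\lesssim\Psi(p)$. The Paley–Zygmund inequality gives
$$\mathbb P\big[|\Delta|>\tfrac12\|\Delta\|_{L^p}\big]\ge\tfrac14\big(\|\Delta\|_{L^p}/\|\Delta\|_{L^{2p}}\big)^{2p}\ge e^{-C_1p}$$
for an absolute constant $C_1\ge1$. For $t\ge2C_1$, choose $p=t/C_1$ and use (1). □

### From Pairs to Datasets

*Proof of Theorem 2.* The upper bound follows from Theorem 1(a) with $t=3L$, a union bound and (1).

For the lower bound, take the pair constructed above for $t=L/4$. The dimension is large enough to place $\lceil\sqrt n\rceil$ translates of it whose codes involve disjoint coordinates of $g$ and $\xi$. Their errors are independent. Each exceeds $c\Psi(L)$ in absolute value with probability at least $n^{-1/4}$. The probability that none does is at most $\exp(-n^{1/4})$. □

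*Proof of Corollary 1.* With $t=L$, we have the following equivalences.

- $\sqrt{L/k}\le\epsilon$ if and only if $k\ge L/\epsilon^2$.
- $\Phi_2\le\epsilon$ if and only if $k\ge\min\{\rho^2L^3,L^2\}/\epsilon^2$.
- $\Phi_1\le\epsilon$ if and only if $\rho L\le\epsilon$ or $k\ge\min\{\rho^2L^4/\epsilon^2,L^2/\epsilon\}$.

Thus, for CBE, $k\ge K(\epsilon)$ implies $\Psi(L)\le3\epsilon$, and $\Psi(L)\le\epsilon<1$ implies $k\ge K(\epsilon)/3$. Theorem 2 now gives both bounds. For CBEg, the only change is the term $\rho\sqrt L$, which does not depend on $k$. □

## Conclusions

We determined, up to absolute constants, how the worst-case distortion of the first $k$ bits of CBE depends on the infinity norm of the data. The optimal bit complexity holds under a considerably weaker condition than the earlier analyses required, and that condition cannot be relaxed further. A Gaussian diagonal adds an error of order $\rho\sqrt{\log n}$ that no number of bits removes. Our lower bound for datasets uses a dimension polynomial in $n$. We have not determined the dependence on $\rho$ for datasets that are superpolynomially large in $d$.

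## Appendix

The first lemma follows the second-order concentration argument of (Adamczak and Wolff 2015).

**Lemma 3.** *Let $G$ be an even $C^2$ function with $\pm\nabla^2G\preceq B$ everywhere. Then, for $t\ge2$,*
$$\|G(g)-\mathbb EG(g)\|_{L^t}\lesssim\sqrt t\,\|B\|_F+t\|B\| .$$

*Proof.* We have $\|\nabla^2G\|\le\|B\|$. Also $\|\nabla^2G\|_F\le\|B\|_F$, because $\operatorname{tr}[(B-\nabla^2G)(B+\nabla^2G)]\ge0$. Evenness gives $\mathbb E\nabla G=0$, so Fact 2 with $t=2$, applied to each partial derivative, yields $\mathbb E\|\nabla G\|^2\lesssim\|B\|_F^2$. The function $\|\nabla G\|$ is $\|B\|$-Lipschitz, so its $L^t$ norm is at most $C(\|B\|_F+\sqrt t\,\|B\|)$. Apply Fact 2 to $G$. □

**Lemma 4.** *Let $t\ge2$ and $N\ge1$, and let $\Pi$ be an orthogonal projection of rank at most $N$. Put $\eta=\frac14\max\{t/N,\sqrt{t/N}\}$ and $g'\sim\mathcal N(0,\mathrm{Id}+\eta\Pi)$. For bounded measurable $G$,*
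$$\mathbb EG(g')-\mathbb EG(g)\le4\|G(g)\|_{L^t}.$$

*Proof.* Let $Q$ be the density of the law of $g'$ with respect to that of $g$, and let $\beta=1/(t-1)\le1$. Then $\beta\eta\le1/2$ and $N\min\{\eta,\eta^2\}\le t$. A Gaussian integral gives
$$\log\mathbb EQ(g)^{1+\beta}=\tfrac12\operatorname{rank}(\Pi)\big[-\log(1-\beta\eta)-\beta\log(1+\eta)\big].$$
Since $-\log(1-x)\le x+x^2$ on $[0,1/2]$, the bracket is at most
$$\beta\big[\eta-\log(1+\eta)+\beta\eta^2\big]\le2\beta\min\{\eta,\eta^2\}.$$
So $\log\mathbb EQ(g)^{1+\beta}\le\beta t=1+\beta$. Hölder's inequality gives $|\mathbb EG(g')|\le e\|G(g)\|_{L^t}$. Finally, $|\mathbb EG(g)|\le\|G(g)\|_{L^t}$. □

## References

Adamczak, R., and Wolff, P. 2015. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields* 162.

Charikar, M. S. 2002. Similarity estimation techniques from rounding algorithms. In *STOC*.

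Chen, W.-K.; Dafnis, N.; and Paouris, G. 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280. arXiv:1306.2410.

Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. In *ITCS*.

Dirksen, S.; Mendelson, S.; and Stollenwerk, A. 2022. Fast metric embedding into the Hamming cube. arXiv:2204.04109.

Dirksen, S., and Stollenwerk, A. 2016. Fast binary embeddings with Gaussian circulant matrices: Improved bounds. arXiv:1608.06498.

Freksen, C. B.; Kamma, L.; and Larsen, K. G. 2018. Fully understanding the hashing trick. arXiv:1805.08539.

Freksen, C. B., and Larsen, K. G. 2017. On using Toeplitz and circulant matrices for Johnson-Lindenstrauss transforms. arXiv:1706.10110.

Kim, S.; Kim, J.; and Choi, S. 2018. On the optimal bit complexity of circulant binary embedding. In *AAAI*.

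Korakitis, A., and Nakos, V. 2026. Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289.

Ledoux, M. 2001. *The Concentration of Measure Phenomenon*. American Mathematical Society.

Montgomery-Smith, S. J. 1990. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109.

Oymak, S. 2016. Near-optimal sample complexity bounds for circulant binary embedding. arXiv:1603.03178.

Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206.

Vybíral, J. 2011. A variant of the Johnson–Lindenstrauss lemma for circulant matrices. *Journal of Functional Analysis* 260.

Yi, X.; Caramanis, C.; and Price, E. 2015. Binary embedding: Fundamental limits and fast algorithm. In *ICML*.

Yu, F. X.; Kumar, S.; Gong, Y.; and Chang, S.-F. 2014. Circulant binary embedding. In *ICML*.

Yu, F. X.; Bhaskara, A.; Kumar, S.; Gong, Y.; and Chang, S.-F. 2015. On binary embedding using circulant matrices. arXiv:1511.06480.
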